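\documentclass[3p]{elsarticle}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb}
\newdefinition{proposition}{Proposition}[section]
\newdefinition{remark}{Remark}[section]
\newdefinition{definition}{Definition}[section]
\newdefinition{example}{Example}
\newdefinition{theorem}{Theorem}[section]
\newdefinition{lemma}{Lemma}[section]
\newdefinition{corollary}{Corollary}[section]
\newproof{proof}{\textbf{Proof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks
\begin{document}
\begin{frontmatter}
\title{Polynomial degree and depth reduction in polynomial size for deep networks of bounded path norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
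In this paper, we reduce the degree of a deep network as a whole instead of one neuron at a time. Consider a feedforward network with $s$ neurons, depth $L$, scalar Lipschitz activations and path norm $\Lambda$, and let $\kappa=l\Lambda/\eps\ge2$. We prove that, on $[-l,l]^d$, it is within $\eps$ of a polynomial that can be evaluated in exact arithmetic with $(s\kappa)^{O(1)}$ nonscalar multiplications arranged in $O(\log(2L)\log\kappa)$ layers. In the worst case, this number of layers is optimal up to a factor $O(\log(2L))$. We also prove that a possibly recurrent network of finite horizon, whose activations are $1$-Lipschitz and whose absolute weights sum to at most $1$ at each neuron, can be evaluated by solving a number of linear systems that is polylogarithmic in the horizon and in the inverse relative error. It follows that the feedforward network is within $\eps$ of a ReLU network of size $(s\kappa)^{O(1)}$ and depth $O(\log^4(s\kappa))$. It also follows that discounted optimal stopping on an explicitly given Markov chain, reversible or not, can be solved to high accuracy in nearly linear expected time.
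\end{abstract}
\end{frontmatter}

\section{Introduction}
Neural networks built from polynomials are used in signal processing \cite{1dpnn} and for inference on encrypted data \cite{cryptonets}. Their cost depends on the number of multiplications, and also on how many of these must be performed one after another. The second quantity, called the multiplicative depth, bounds the logarithm of the degree and governs both the parallel time and the cost of encrypted evaluation. To make polynomial networks cheaper, Ben Abdallah, Henry and Ramanna \cite{source} gave a direct formula for the best $\mathcal{L}^2$ reduction of a polynomial from degree $N$ to degree $M$ on $[-l,l]$. Such a formula acts on one neuron at a time. For a network with $L$ layers it lowers the total degree from $N^L$ to $M^L$, and the multiplicative depth stays at least $L$ as long as the neurons stay nonlinear. It is therefore natural to ask whether the network as a whole can be reduced much further without an explosion in size.

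Polynomial approximations of deep networks are usually obtained layer by layer \cite{zhang,goel,ren}, with the same limitation. Multilevel methods improve the dependence on the accuracy for nested averages of fixed depth in a query model \cite{sun}. Under bounds on Schatten $p$-norms, a network is close to one of depth $r$ followed by a univariate function, but the error decays only like $r^{-1/p}$ \cite{grs}. The depth reduction theorems of Brent \cite{brent} and of Valiant, Skyum, Berkowitz and Rackoff \cite{vsbr} require a small formula or a small degree, and a deep network generally has neither. Newton's method has been used to evaluate all the layers in parallel \cite{deer,gonzalez26}, but the polylogarithmic guarantees that we know of assume smooth layers that forget their past exponentially fast \cite{gonzalez25}.

Our contribution is to show that the path norm $\Lambda$ \cite{pathnorm} can play the role that formula size plays in Brent's theorem. Consider a feedforward network on $[-l,l]^d$ with $s$ neurons, depth $L$ and arbitrary scalar Lipschitz activations, and let $\kappa=l\Lambda/\eps\ge2$. We approximate it within $\eps$ by a polynomial that needs $(s\kappa)^{O(1)}$ nonscalar multiplications and multiplicative depth $O(\log(2L)\log\kappa)$, in exact arithmetic (Corollary \ref{cor:main}). Thus $L$ is replaced by $\log L$ in the bound $O(L\log(L\kappa))$ that Jackson's theorem gives layer by layer. Neither differentiability nor forgetting is assumed. The gain is exponential when $\kappa$ is polynomial in $L$, and it disappears when the path norm is exponential in $L$. We also show that a possibly recurrent network with $1$-Lipschitz activations, absolute row sums at most $1$ and finite horizon is evaluated by polylogarithmically many smoothed Newton steps (Theorem \ref{thm:newton}). Both results rest on smoothing the activations with the logistic density. The error of this smoothing grows only logarithmically with the depth, and each smoothed activation maps a complex strip into itself.

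The paper is organized in the following way. Section \ref{sec:problem} states the problem and brings every network to a normal form. Section \ref{sec:newton} introduces the smoothing and reduces the evaluation of a network to linear systems. Section \ref{sec:poly} constructs the reduced polynomial. Section \ref{sec:complexity} gives a lower bound, derives the consequences for parallel and sequential computation, and presents two examples.

\section{Problem statement}\label{sec:problem}
In this section, we describe the networks and the cost model, and we normalize the problem. We write $\|\cdot\|$ for the maximum norm of a vector and for the induced norm of a matrix, which is its largest absolute row sum. Absolute values of vectors and matrices, and inequalities between them, are taken entry by entry. The vector of ones is $\one$, and $C$ denotes absolute constants whose value may change from one occurrence to the next.

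\begin{definition}\label{def:network}
A feedforward network on $[-l,l]^d$ with $s$ neurons is given by
\[
h_v(x)=\sigma_v(u_v(x)),\qquad u_v(x)=\beta_v+\sum_{i=1}^d a_{vi}x_i+\sum_{v'<v}w_{vv'}h_{v'}(x),\qquad 1\le v\le s,
\]
where $\sigma_v$ is $K_v$-Lipschitz on the interval $u_v([-l,l]^d)$. Its output is $F=h_s$. Its depth is the largest number of neurons in a chain of nonzero weights. Its path norm is $\Lambda=\Lambda_s$, where
\[
\Lambda_v=K_v\Big(\sum_i|a_{vi}|+\sum_{v'<v}|w_{vv'}|\Lambda_{v'}\Big).
\]
\end{definition}
The activations may differ from neuron to neuron. They may be polynomials of any degree, or the ReLU function $t_+=\max(t,0)$.

\begin{definition}
A circuit is a sequence of values, each of which is an input, an affine combination of earlier values with real coefficients, or a product of two earlier values. Its size is the number of products, and its multiplicative depth is the largest number of products on a path.
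\end{definition}
Since $4yz=(y+z)^2-(y-z)^2$, a circuit is a polynomial network whose activations have degree $2$. A circuit of multiplicative depth $D$ computes polynomials of degree at most $2^D$. Given $F$ and $\eps>0$, we look for a circuit of small size and small multiplicative depth whose output $Q$ satisfies $|F-Q|\le\eps$ on $[-l,l]^d$. The $\mathcal{L}^2$ error is then at most $\eps$ for every distribution of inputs on this cube.

We work with the following normal form, which also allows cycles.

\begin{definition}\label{def:system}
A normalized system of horizon at most $L$ is an equation
\begin{equation}\label{eq:system}
h=\sigma(b+Wh),\qquad h,b\in\R^s,
\end{equation}
where $\sigma$ applies a $1$-Lipschitz function $\sigma_v\colon\R\to\R$ to each coordinate $v$, and where the real matrix $W$ satisfies
\[
\|W\|\le1,\qquad \sum_{k\ge0}|W|^k\one\le L\one .
\]
We set $\lambda=\lceil\log_2(1+3L)\rceil$. Note that $L\ge1$ and $\lambda\ge2$.
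\end{definition}

\begin{lemma}\label{lem:comparison}
A normalized system has the following properties.
\begin{enumerate}
\item[(i)] $|W|^m\one\le(L/m)\one$ for every $m\ge1$.
\item[(ii)] If $a\ge0$ and $f\in\R^s$ satisfy $f\le|W|f+a\one$, then $f\le aL\one$.
\item[(iii)] Eq. (\ref{eq:system}) has exactly one solution $h=h(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors $|W|^k\one$ are nonincreasing in $k$ and their sum is at most $L\one$, which gives (i). Iterating the inequality in (ii) gives $f\le|W|^mf+aL\one$, and the first term tends to $0$ by (i). Finally, (i) shows that the $m$-th iterate of $h\mapsto\sigma(b+Wh)$ is a contraction for $m>L$.\done
\end{proof}

\begin{proposition}\label{prop:normal}
Let $F$ be the output of a feedforward network with $s$ neurons, depth $L$ and path norm $\Lambda>0$. There are a normalized system with at most $s$ unknowns and horizon at most $L$, and a linear map $x\mapsto b(x)$, with the following properties for $x\in[-l,l]^d$. The vector $b(x)$, the solution and the arguments of the activations have norm at most $1$, and the last coordinate of the solution is $(F(x)-F(0))/(l\Lambda)$.
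\end{proposition}
\begin{proof}
We extend each $\sigma_v$ by constants outside $u_v([-l,l]^d)$. Neurons with $\Lambda_v=0$ are constant, and we absorb them in the biases. For the others, we put $S_v=\Lambda_v/K_v$ and
\[
b_v(x)=\frac{\sum_ia_{vi}x_i}{lS_v},\qquad W_{vv'}=\frac{w_{vv'}\Lambda_{v'}}{S_v},\qquad
\tilde\sigma_v(t)=\frac{\sigma_v(u_v(0)+lS_vt)-h_v(0)}{l\Lambda_v}.
\]
The numbers $\tilde h_v=(h_v(x)-h_v(0))/(l\Lambda_v)$ satisfy $\tilde h=\tilde\sigma(b(x)+W\tilde h)$. Each $\tilde\sigma_v$ is $1$-Lipschitz and vanishes at $0$, and $|b_v(x)|+\sum_{v'}|W_{vv'}|\le1$. The bounds follow by induction on $v$. Since $|W|^L=0$, the horizon is at most $L$.\done
\end{proof}

\section{Determining the solution of a normalized system from linear systems}\label{sec:newton}
In this section, we smooth the activations and we follow the smoothed solution with Newton's method. We fix a normalized system of horizon at most $L$.

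\begin{definition}
Let $g(t)=1/(1+e^{-t})$ and let $Z$ be a random variable with the logistic density $g'$. For $\tau\ge0$, we define
\[
\sigma_v^\tau(u)=\E\,\sigma_v(u+\tau Z).
\]
These functions are $1$-Lipschitz, so the equation $h^\tau=\sigma^\tau(b+Wh^\tau)$ has a unique solution, and $h^0=h$.
\end{definition}
Adding up the errors made at the successive neurons would give $\|h^\tau-h\|\le CL\tau$. The actual error is much smaller.

\begin{lemma}\label{lem:error}
For all $\tau,\tau'\ge0$, we have $\|h^\tau-h^{\tau'}\|\le\lambda|\tau-\tau'|$.
\end{lemma}
\begin{proof}
Let $\tau\ne\tau'$, $r=|h^\tau-h^{\tau'}|/|\tau-\tau'|$ and $a=|W|r$. From $\E(t+Z)_+=\log(1+e^t)$ and the symmetry of $Z$, we obtain
\[
\E|t+Z|=\log(2+e^t+e^{-t})\le\log(3+e^{|t|}).
\]
We use the same $Z$ in $\sigma_v^\tau$ and $\sigma_v^{\tau'}$. The Lipschitz property gives
\[
r_v\le\E\left|\frac{(W(h^\tau-h^{\tau'}))_v}{\tau-\tau'}+Z\right|\le\log(3+e^{a_v}).
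\]
Let $f_v=e^{r_v}-1$. The function $t\mapsto e^t-1$ is convex and vanishes at $0$, and the rows of $|W|$ sum to at most $1$. Hence $e^{a_v}-1\le(|W|f)_v$, and so $f\le|W|f+3\cdot\one$. By Lemma \ref{lem:comparison}, $f\le3L\one$, that is, $r_v\le\log(1+3L)\le\lambda$.\done
\end{proof}

We next show that a smoothed activation can bend only in proportion to how much it contracts.

\begin{lemma}\label{lem:taylor}
Let $\tau>0$, $u\in\R$ and $D=(\sigma_v^\tau)'(u)$. For $|t|\le\tau$,
\[
|\sigma_v^\tau(u+t)-\sigma_v^\tau(u)-Dt|\le(1-|D|)\frac{t^2}{\tau}.
\]
\end{lemma}
\begin{proof}
Choose the sign so that the function $p=1\pm(\sigma_v^\tau)'$ satisfies $p(u)=1-|D|$. This function is the convolution of the nonnegative function $1\pm\sigma_v'$ with $\tau^{-1}g'(\cdot/\tau)$. Since $|g''|=|1-2g|g'\le g'$, we have $|p'|\le p/\tau$ everywhere. By Gronwall's inequality,
\[
|(\sigma_v^\tau)''(u+t)|=|p'(u+t)|\le\frac{e^{|t|/\tau}}{\tau}\,p(u).
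\]
We integrate twice and we use $e^z-1-z\le z^2$ for $0\le z\le1$.\done
\end{proof}

For $y\in\R^s$, let $u=b+Wy$ and let $D$ be the diagonal matrix with entries $D_v=(\sigma_v^\tau)'(u_v)$. The Newton step $\mathcal{N}_\tau(y)$ is the solution $y^+$ of the linear system
\begin{equation}\label{eq:newton}
(I-DW)(y^+-y)=\sigma^\tau(u)-y.
\end{equation}
Since $|DW|\le|W|$, the matrix $I-DW$ is row diagonally dominant and $\|(I-DW)^{-1}\|\le L$. The horizon nevertheless does not appear in the next estimate.

\begin{lemma}\label{lem:newton}
If $\tau>0$ and $\|y-h^\tau\|\le\tau$, then $\|\mathcal{N}_\tau(y)-h^\tau\|\le\|y-h^\tau\|^2/\tau$.
\end{lemma}
\begin{proof}
Let $c=\|y-h^\tau\|^2/\tau$. By Lemma \ref{lem:taylor},
\[
h^\tau=\sigma^\tau(u)+DW(h^\tau-y)+r,\qquad |r_v|\le(1-|D_v|)c.
\]
By Eq. (\ref{eq:newton}), $y^+=\sigma^\tau(u)+DW(y^+-y)$. Therefore $a=|y^+-h^\tau|$ satisfies
\[
a_v\le|D_v|(|W|a)_v+(1-|D_v|)c.
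\]
Let $f_v=(a_v-c)_+$. Since $(|W|a)_v\le c+(|W|f)_v$, we obtain $f\le|W|f$. Lemma \ref{lem:comparison} gives $f=0$.\done
\end{proof}

\begin{theorem}\label{thm:newton}
Consider a normalized system of horizon at most $L$ whose solution satisfies $\|h\|\le R$, and let $0<\eps\le R/2$. Replace each $\sigma_v$ by $\max(-R,\min(R,\sigma_v))$, and put
\[
\tau_j=2R\Big(1-\frac1{16\lambda}\Big)^j,\qquad J=\Big\lceil16\lambda\log\frac{4\lambda R}{\eps}\Big\rceil .
\]
Let $y_0=0$, and let $y_{j+1}$ be any vector with $\|y_{j+1}-\mathcal{N}_{\tau_j}(y_j)\|\le\tau_j/8$. Then $\|y_J-h\|\le\eps$. Moreover, $\|\mathcal{N}_{\tau_j}(y_j)-y_j\|\le\tau_j$ for every $j$.
\end{theorem}
\begin{proof}
The clipped system is normalized and $h$ is still its solution. We prove by induction that $\|y_j-h^{\tau_j}\|\le\tau_j/2$. For $j=0$, this holds because the smoothed activations take their values in $[-R,R]$. If it holds for $j$, then Lemmas \ref{lem:newton} and \ref{lem:error} give
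\[
\|y_{j+1}-h^{\tau_{j+1}}\|\le\frac{\tau_j}{8}+\frac{\tau_j}{4}+\frac{\tau_j}{16}=\frac{7\tau_j}{16}\le\frac{\tau_{j+1}}2 .
\]
It follows that $\|\mathcal{N}_{\tau_j}(y_j)-y_j\|\le\tau_j/4+\tau_j/2$. Finally, by Lemma \ref{lem:error},
\[
\|y_J-h\|\le\Big(\frac12+\lambda\Big)\tau_J\le4\lambda R\,e^{-J/(16\lambda)}\le\eps,
\]
as claimed.\done
\end{proof}

\begin{remark}
Chen and Mangasarian \cite{cm} combined logistic smoothing with Newton's method for complementarity problems. Inequalities of the form $|p'|\le p/\tau$ underlie the analyses of Newton's method in \cite{bach,cmtv}, which concern convex minimization. Here there is no objective function, and the maximum principle of Lemma \ref{lem:newton} takes its place.
\end{remark}

\section{Determining the reduced polynomial}\label{sec:poly}
In this section, we construct the circuit. Theorem \ref{thm:newton} uses $O(\lambda)$ linear systems to halve the error bound, and inverting a single one by repeated squaring already takes multiplicative depth of order $\lambda$. We will instead halve the error with one polynomial of degree $(2L)^{O(1)}$. It is a truncated Taylor series in an auxiliary parameter, an idea that is familiar from Barvinok's method for partition functions \cite{barvinok}. Its convergence comes from the following property.

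\begin{lemma}\label{lem:strip}
For $\tau>0$, the function $\sigma_v^\tau$ extends holomorphically to the strip $|\im z|<\pi\tau$, where it satisfies $|\im\sigma_v^\tau(z)|\le|\im z|$.
\end{lemma}
\begin{proof}
By scaling, we may take $\tau=1$. The integral $\int\sigma_v(t)g'(z-t)\,dt$ converges locally uniformly on the strip and gives the extension. By symmetry, it is enough to consider $a=\im z\in[0,\pi)$. For real $t$,
\[
\im g(t+ia)=\frac{\sin a}{2(\cosh t+\cos a)}\ge0 .
\]
This function decays exponentially, so integration by parts gives
\[
\im\sigma_v^1(z)=\int_\R\sigma_v'(t)\,\im g(z-t)\,dt .
\]
The smoothing of the identity is the identity. The same formula therefore shows that $\int\im g(z-t)\,dt=a$. We conclude with $|\sigma_v'|\le1$.\done
\end{proof}

For $\tau>0$, we define the local coefficients $\gamma^\tau_{v,j}$ of the neuron $v$ by the Taylor expansion
\begin{equation}\label{eq:gamma}
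\tanh\frac{\sigma_v^\tau(p+\tau\xi)-q}{4\tau}=\sum_{j\ge0}\gamma^\tau_{v,j}(p,q)\,\xi^j .
\end{equation}
The function $\tanh$ maps the strip $|\im z|<\pi/4$ conformally onto the unit disk. If $|\im p|\le\tau$, $|\im q|\le\tau$ and $|\xi|\le1$, Lemma \ref{lem:strip} shows that its argument in Eq. (\ref{eq:gamma}) has imaginary part at most $3/4<\pi/4$ in absolute value. By Cauchy's formula, $\gamma^\tau_{v,j}$ is holomorphic in a neighborhood of this set of pairs $(p,q)$, and
\begin{equation}\label{eq:gammabound}
|\gamma^\tau_{v,j}(p,q)|\le1\qquad\text{for }|\im p|\le\tau,\ |\im q|\le\tau .
\end{equation}

We will use the theorem of Valiant, Skyum, Berkowitz and Rackoff \cite{vsbr} in the following form (see also \cite{ajmv}). A real polynomial of degree at most $m$ that is computed with $S$ additions and multiplications is also computed by a circuit of size $(2Sm)^{O(1)}$ and multiplicative depth $O(\log(2m))$.

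\begin{lemma}\label{lem:halve}
Let $A=2(\lambda+4)$. There are an integer $m\le(2L)^C$ and a polynomial map $V=(V_1,\dots,V_s)$ in the variables $(c_{v,j})_{1\le v\le s,\,0\le j<m}$, depending only on $W$ and $L$, with the following properties.
\begin{enumerate}
\item[(i)] $V$ is computed by a circuit of size at most $(2sL)^C$ and multiplicative depth at most $C\log(2L)$.
\item[(ii)] Let $\eta>0$, $\|y-h\|\le\eta$, $u=b+Wy$ and $\tau=\eta/A$. If real numbers $c_{v,j}$ satisfy $|c_{v,j}-\gamma^\tau_{v,j}(u_v,y_v)|\le60^{-m}$, then $\|y+\tau V(c)-h\|\le\eta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We put $\delta=e^{-A}/(4L)$, $\theta_0=1-\delta$ and $m=\lceil\delta^{-2}\rceil$, so that $m\le(2L)^C$. For an array $c=(c_{v,j})_{j\ge0}$, we define formal power series in $\theta$ by
\begin{equation}\label{eq:rho}
\rho^{(0)}=0,\qquad \rho_v^{(n+1)}=4\artanh\Big(\theta\sum_{j\ge0}c_{v,j}\,(W\rho^{(n)})_v^{\,j}\Big).
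\end{equation}
These series have no constant term, and they depend on $\theta$ and $c$ only through $\theta c$. Hence the coefficient $\rho_{v,k}(c)$ of $\theta^k$ in $\rho_v^{(m)}$ is a homogeneous polynomial of degree $k$, which involves only variables with $j<k$. We define
\[
V_v(c)=\sum_{k=1}^m\rho_{v,k}(c)\,\theta_0^k .
\]
Running Eq. (\ref{eq:rho}) modulo $\theta^{m+1}$ computes $V$ with $(sm)^{O(1)}$ operations. Since $\deg V_v\le m$, the theorem quoted above gives (i).

We prove (ii) in three steps. In the first two, we take for $c$ the exact array $\gamma=(\gamma^\tau_{v,j}(u_v,y_v))$.

\emph{Step 1: the truncation error.} Let $\mathcal{S}=\{z:|\im z|<\pi\}$ and
\[
f_v(\xi)=\frac{\sigma_v^\tau(u_v+\tau\xi)-y_v}{\tau},\qquad \chi_\theta(z)=4\artanh\Big(\theta\tanh\frac z4\Big).
\]
With the functions applied to each coordinate, Eq. (\ref{eq:rho}) reads
\begin{equation}\label{eq:rho2}
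\rho^{(n+1)}(\theta)=\chi_\theta\big(f(W\rho^{(n)}(\theta))\big).
\end{equation}
The matrix $W$ maps $\mathcal{S}^s$ into itself because it is real and $\|W\|\le1$. Each $f_v$ maps $\mathcal{S}$ into itself by Lemma \ref{lem:strip}, and so does $\chi_\theta$ for $|\theta|<1$. By induction, every $\rho_v^{(n)}$ is holomorphic on the whole unit disk, with values in $\mathcal{S}$. For $k\ge1$ and $0<r<1$,
\[
\rho_{v,k}(\gamma)\,r^k=\frac i\pi\int_0^{2\pi}\im\rho_v^{(m)}(re^{it})\,e^{-ikt}\,dt,
\]
so $|\rho_{v,k}(\gamma)|\le2\pi$. Since $1/\delta\ge4$, we obtain
\begin{equation}\label{eq:step1}
\|V(\gamma)-\rho^{(m)}(\theta_0)\|\le\frac{2\pi}{\delta}e^{-\delta m}\le\frac{2\pi}{\delta}e^{-1/\delta}\le1 .
\end{equation}

\emph{Step 2: the value at $\theta_0$.} The real vector $\rho^*=(h^\tau-y)/\tau$ satisfies $\rho^*=f(W\rho^*)$. By Lemma \ref{lem:error}, $\|\rho^*\|\le A+\lambda\le2A$. For real $t$, $T=\tanh(t/4)$ and $0\le\theta\le1$, we have
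\[
0\le\partial_t\chi_\theta(t)=\frac{\theta(1-T^2)}{1-\theta^2T^2}\le1,\qquad
|\partial_\theta\chi_\theta(t)|=\frac{4|T|}{1-\theta^2T^2}\le4\cosh^2\frac t4\le4e^{|t|/2}.
\]
Thus $\chi_{\theta_0}$ is $1$-Lipschitz on $\R$, as is each $f_v$. Since $\chi_1$ is the identity, we also have $\|\chi_{\theta_0}(\rho^*)-\rho^*\|\le4\delta e^A=1/L$. Eq. (\ref{eq:rho2}) now gives
\[
|\rho^{(n+1)}(\theta_0)-\rho^*|\le|W|\,|\rho^{(n)}(\theta_0)-\rho^*|+\frac1L\one .
\]
We iterate this inequality and we apply Lemma \ref{lem:comparison}(i) to find
\begin{equation}\label{eq:step2}
\|\rho^{(m)}(\theta_0)-\rho^*\|\le\frac{2AL}{m}+1\le2 .
\end{equation}

\emph{Step 3: inexact coefficients.} Let $c$ be a complex array with entries of modulus at most $1/20$, and let $|\theta|\le1$. Since $4\artanh(1/10)<1/2$, induction in Eq. (\ref{eq:rho}) shows that $\|\rho^{(n)}(\theta)\|\le1/2$. Hence $|\rho_{v,k}(c)|\le1/2$. By homogeneity, for entries of modulus at most $3$ we have $|\rho_{v,k}(c)|\le60^k/2$, and so $|V_v(c)|\le60^m$. By Cauchy's estimate on complex lines, $V_v$ is $60^m$-Lipschitz for the maximum norm on the arrays with entries of modulus at most $2$. Together with Eq. (\ref{eq:gammabound}), this gives $\|V(c)-V(\gamma)\|\le1$ for the array $c$ of (ii).

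With Eqs. (\ref{eq:step1}) and (\ref{eq:step2}), we obtain $\|y+\tau V(c)-h^\tau\|\le4\tau$. By Lemma \ref{lem:error}, the distance to $h$ is at most $(4+\lambda)\tau=\eta/2$.\done
\end{proof}

It remains to replace the local coefficients by polynomials. They vary at the small scale $\tau$, so a direct approximation would cost an additional depth of order $\log(1/\tau)$ at every halving. We avoid this cost because their arguments are sums of corrections, of which the large ones are available early.

\begin{lemma}\label{lem:multilevel}
Let $\tau>0$, $B\ge1$, and let $k\ge0$ and $n\ge1$ be integers. Let $G$ be holomorphic in a neighborhood of $\{|\im p|\le\tau,\ |\im q|\le\tau\}$, bounded by $1$ on this set and real on $\R^2$. There is a circuit with inputs $z_0,\dots,z_k\in\R^2$ whose output $P$ satisfies
\[
|P-G(z_0+\dots+z_k)|\le e^{-n}\qquad\text{whenever }\|z_i\|\le B\tau2^{k-i}\text{ for all }i.
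\]
Its size is at most $(2^{k+1}Bn)^C$, and every path from $z_i$ contains at most $2(k-i)+C\log(2Bn)$ products.
\end{lemma}
\begin{proof}
By scaling, we may take $\tau=1$. We first approximate $G$ by a band-limited function, following a classical argument \cite{achieser}. Let $\omega=4n$ and
\[
K(t)=\frac{\sin(\omega t)\sin t}{\pi t^2}.
\]
The Fourier transform of $K$ is supported in $[-2\omega,2\omega]$, and $\int|K|\le\sqrt\omega$ by the Cauchy--Schwarz inequality. Let $\phi$ be holomorphic near the strip $|\im z|\le1$ and bounded by $1$ on it. For real $x$,
\[
(K*\phi)(x)=\frac1{2\pi i}\int_{\im t=-1}\big(e^{i\omega t}-e^{-i\omega t}\big)\frac{\sin t}{t^2}\,\phi(x-t)\,dt .
\]
We move the term with $e^{i\omega t}$ to the line $\im t=1$, which produces the residue $\phi(x)$. Each of the two remaining integrands is bounded by $e^{-\omega}\cosh(1)/(1+(\re t)^2)$. Hence $|K*\phi-\phi|\le2e^{-\omega}$ on $\R$. Let $H$ be the convolution of $G$ with $K$ in both variables. On $\R^2$, we obtain
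\begin{equation}\label{eq:band}
|H-G|\le2(1+\sqrt\omega)e^{-\omega},\qquad |H|\le2 .
\end{equation}

The function $H$ belongs to the space $\mathcal{B}$ of bounded continuous functions on $\R^2$ with spectrum in $[-2\omega,2\omega]^2$, which we equip with the supremum norm. By Bernstein's inequality \cite{achieser}, each partial derivative has norm at most $2\omega$ on $\mathcal{B}$. Thus $z_i\cdot\nabla$ has norm at most $a_i=4\omega B2^{k-i}$. Let
\[
n_i=\lceil6a_i\rceil,\qquad E_i(t)=\sum_{j<n_i}\frac{t^j}{j!},\qquad P=\big(E_0(z_0\cdot\nabla)\cdots E_k(z_k\cdot\nabla)H\big)(0).
\]
By Taylor's formula, $E_i(z_i\cdot\nabla)$ differs from the translation by $z_i$ by at most $a_i^{n_i}/n_i!\le2^{-n_i}$ in operator norm. Translations are isometries of $\mathcal{B}$, and $n_i\ge24\omega2^{k-i}$. Therefore
\[
|P-H(z_0+\dots+z_k)|\le2\Big(\prod_{i=0}^k(1+2^{-n_i})-1\Big)\le2e^{-\omega}.
\]
With Eq. (\ref{eq:band}), the total error is at most $(4+4\sqrt n)e^{-4n}\le e^{-n}$.

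To compute $P$, consider the polynomial $E(\zeta)=\prod_iE_i(z_i\cdot\zeta)$ in $\zeta\in\R^2$. Its degree is less than $N=\sum_in_i\le C2^kBn$. The number $P$ is a linear combination of the coefficients of $E$, with the derivatives of $H$ at $0$ as fixed weights. By interpolation, it is also a fixed linear combination of the values of $E$ on an $N\times N$ grid. At each point of the grid, the factor $E_i(z_i\cdot\zeta)$ takes at most $n_i$ products and multiplicative depth $\lceil\log_2n_i\rceil\le k-i+C\log(2Bn)$. We multiply the factors in the order $i=0,1,\dots,k$, which adds at most $k-i+1$ products to a path from $z_i$. The total size is $O(N^3)$.\done
\end{proof}

\begin{theorem}\label{thm:poly}
Fix $\sigma$ and $W$ as in Definition \ref{def:system}, and let $0<\eps\le R/2$. There is a circuit with input $b\in\R^s$, of size at most $(sLR/\eps)^C$ and multiplicative depth at most $C\log(2L)\log(R/\eps)$, whose output is within $\eps$ of $h(b)$ for every $b$ such that $\|b\|\le R$ and $\|h(b)\|\le R$.
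\end{theorem}
\begin{proof}
Let $A$, $m$ and $V$ be as in Lemma \ref{lem:halve}, and put $\eta_k=2^{-k}R$ and $\tau_k=\eta_k/A$. Let $D=C_0\log(2L)\ge2$, where $C_0$ is a sufficiently large absolute constant. We construct polynomial maps $y^k=y^k(b)$ of multiplicative depth at most $kD$ such that $\|y^k-h\|\le\eta_k$ for all admissible $b$. We start from $y^0=0$.

Suppose that $y^0,\dots,y^k$ have been constructed. For a neuron $v$, let
\[
z_0=(b_v,0),\qquad z_i=\big((W(y^i-y^{i-1}))_v,\ y_v^i-y_v^{i-1}\big)\quad(1\le i\le k).
\]
Then $\|z_i\|\le3\eta_i=3A\tau_k2^{k-i}$ and $z_0+\dots+z_k=((b+Wy^k)_v,y_v^k)$. By Eq. (\ref{eq:gammabound}), we may apply Lemma \ref{lem:multilevel} to $G=\gamma_{v,j}^{\tau_k}$, with $B=3A$ and $n=5m$, for every $v$ and every $j<m$. This gives polynomials $c_{v,j}$ that approximate the local coefficients within $e^{-5m}\le60^{-m}$. We set
\[
y^{k+1}=y^k+\tau_kV(c).
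\]
By Lemma \ref{lem:halve}, $\|y^{k+1}-h\|\le\eta_{k+1}$. Since $Bn\le(2L)^C$ and $D\ge2$, the multiplicative depth of $y^{k+1}$ is at most
\[
\max_{0\le i\le k}\big(iD+2(k-i)\big)+C\log(2L)\le kD+C\log(2L)\le(k+1)D .
\]
This step adds at most $(2^{k+1}sL)^C$ products. We stop at $k=\lceil\log_2(R/\eps)\rceil$.\done
\end{proof}

We can now solve the problem of Section \ref{sec:problem}.

\begin{corollary}\label{cor:main}
Let $F$ be the output of a feedforward network on $[-l,l]^d$ with $s$ neurons, depth $L$ and path norm $\Lambda$, and let $\kappa=l\Lambda/\eps\ge2$. There is a polynomial $Q$ with $|F-Q|\le\eps$ on $[-l,l]^d$ that is computed by a circuit of
\[
\text{size at most }(s\kappa)^C\qquad\text{and multiplicative depth at most }C\log(2L)\log\kappa .
\]
In particular, $\deg Q\le\kappa^{C\log(2L)}$.
\end{corollary}
\begin{proof}
We apply Theorem \ref{thm:poly} to the system of Proposition \ref{prop:normal}, with $R=1$ and error $1/\kappa$. The map $x\mapsto b(x)$ is linear and $L\le s$.\done
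\end{proof}

\begin{remark}
The constants do not depend on the dimension $d$ or on the activations, and in particular not on their degrees when they are polynomials. They are large, however, and the circuit uses exact real coefficients. We make no claim about its numerical stability. The algorithm of Theorem \ref{thm:newton} has explicit constants and tolerates rounding errors.
\end{remark}

\section{Computational complexity and examples}\label{sec:complexity}
In this section, we compare Corollary \ref{cor:main} with a lower bound, and we derive from Theorem \ref{thm:newton} the parallel and sequential cost of evaluating a network. We end with two examples.

\begin{proposition}\label{prop:lower}
For every $\kappa\ge2$, there is a network with one neuron and $d=l=\Lambda=1$ such that every polynomial within $1/\kappa$ of its output has degree at least $\lfloor\kappa/\pi\rfloor$. Every circuit for such a polynomial has multiplicative depth at least $\log_2\kappa-C$.
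\end{proposition}
\begin{proof}
The $1$-Lipschitz function $F(x)=(2/\kappa)\cos(\kappa(x+1)/2)$ takes the values $2/\kappa$ and $-2/\kappa$ alternately at $\lfloor\kappa/\pi\rfloor+1$ points of $[-1,1]$. The polynomial must vanish between any two consecutive ones.\done
\end{proof}
The depth in Corollary \ref{cor:main} is therefore optimal in the worst case up to a factor $O(\log(2L))$. We have not determined whether this factor can be removed while the size stays polynomial.

\begin{proposition}\label{prop:parallel}
In the setting of Theorem \ref{thm:newton}, suppose that the activations are piecewise linear, and that they, $W$, $b$, $L$, $R$ and $\eps$ are given by rational numbers of total bit length $n$. Then $h$ can be computed within $\eps$ by Boolean circuits of size $n^{O(1)}$ and depth $O(J\log^2n)$. In particular, the depth is polylogarithmic in $n$ when $L$ and $R/\eps$ are at most $\exp(\log^{O(1)}n)$.
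\end{proposition}
\begin{proof}
Rational linear systems can be solved, and $\exp$ and $\log$ can be evaluated to polynomially many bits through their power series, by circuits of polynomial size and depth $O(\log^2n)$ \cite{cook,hab}. A clipped activation is a constant plus a linear combination of functions $(u-t)_+$. The smoothing of $(u-t)_+$ is
\[
(u-t)_++\tau\log\big(1+e^{-|u-t|/\tau}\big),
\]
and its derivative is $g((u-t)/\tau)$. Thus the data of Eq. (\ref{eq:newton}) can be approximated within the same bounds on size and depth.

Suppose that $\sigma^\tau(u)$ and $D$ are computed with error at most $\xi$ in each entry, and that we keep $|D_v|\le1$. Let $\tilde y$ be the exact solution of the perturbed system. Since $\|y^+-y\|\le\tau$ by Theorem \ref{thm:newton},
\[
|\tilde y-y^+|\le|W|\,|\tilde y-y^+|+\xi(1+\tau)\one ,
\]
so $\|\tilde y-y^+\|\le L\xi(1+\tau)$ by Lemma \ref{lem:comparison}. We take $\xi=\tau/(16L(1+\tau))$ and we round $\tilde y$ with error at most $\tau/16$. This meets the tolerance of Theorem \ref{thm:newton}. All numbers have $n^{O(1)}$ bits, and there are $J=O(n^2)$ steps.\done
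\end{proof}

The simulation of Boolean circuits by ReLU networks (see for instance \cite{vrps}) turns this into a depth reduction for ReLU networks.

\begin{corollary}\label{cor:relu}
Under the assumptions of Corollary \ref{cor:main}, there is a ReLU network with a linear output neuron, at most $(s\kappa)^C$ neurons and depth at most $C\log^4(s\kappa)$, whose output is within $\eps$ of $F$ on $[-l,l]^d$.
\end{corollary}
\begin{proof}
We use the system of Proposition \ref{prop:normal}, for which the target error is $1/\kappa$. Let $\xi=1/\lceil12s^2\kappa\rceil$. We round the entries of $W$ towards $0$ to multiples of $\xi$. We replace each activation by a $1$-Lipschitz function with values in $[-1,1]$ that is within $\xi$ of it on $[-1,1]$ and has $O(1/\xi)$ linear pieces, each described by $O(\log(1/\xi))$ bits. We also replace $b(x)$ by any vector within $\xi$ of it. By Lemma \ref{lem:comparison}, the solution moves by at most $L(s+2)\xi\le1/(4\kappa)$.

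Proposition \ref{prop:parallel} gives a Boolean circuit of size $(s\kappa)^{O(1)}$ and depth $O(\log^4(s\kappa))$ that computes the new solution within $1/(4\kappa)$ from the bits of the rounded vector $b(x)$. Each of its gates is computed exactly by a ReLU neuron.

To obtain these bits, let $M=\lceil4s\kappa\rceil$ and consider the $M$ grids $\xi(\mathbb{Z}+j/M)\cap[-2,2]$, $0\le j<M$. For a grid point $t$, a difference of two ReLU neurons equals the indicator of $b_v(x)\ge t$ unless $b_v(x)\in(t-\xi/M,t)$. These intervals are pairwise disjoint. Hence, for every $x$, at most $s$ of the grids have an incorrect indicator. For any other grid, the bits of the largest grid point not exceeding $b_v(x)$ are affine functions of the indicators. We run one copy of the circuit for each grid, we clip the $M$ outputs to $[-1,1]$ and we average them. The incorrect grids add an error of at most $2s/M\le1/(2\kappa)$.\done
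\end{proof}

\begin{remark}
For parallel evaluation, a bound on the Lipschitz constant of the network cannot replace the bound on its path norm unless $\mathrm{P}=\mathrm{NC}$. Indeed, $\min$ and $\max$ are computed by ReLU neurons, so every monotone Boolean circuit becomes a ReLU network that is $1$-Lipschitz for the maximum norm. Evaluating such networks within $1/3$ is therefore $\mathrm{P}$-hard \cite{goldschlager}.
\end{remark}

For recurrent systems, Theorem \ref{thm:newton} also lowers the sequential cost. We use the following result of Cohen et al. \cite{cohen16,cohen18}. An invertible row diagonally dominant system with $s$ unknowns, $\nu$ nonzero entries and condition number $\mathcal{K}$ can be solved with relative Euclidean error $\xi$, with high probability, in $O(\nu\log^{C}(2s\mathcal{K}/\xi))$ operations.

\begin{proposition}\label{prop:linear}
In the setting of Theorem \ref{thm:newton}, suppose that the activations are piecewise linear. Let $\nu$ be the number of nonzero entries of $W$ plus the total number of linear pieces. A randomized algorithm computes $h$ within $\eps$ using an expected number $O(\nu\log^C(sLR/\eps))$ of arithmetic operations and evaluations of $\exp$ and $\log$.
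\end{proposition}
\begin{proof}
Each of the $J$ systems (\ref{eq:newton}) is formed in $O(\nu)$ operations. Its matrix is row diagonally dominant, with Euclidean condition number at most $2sL$, and its solution $y^+-y$ has maximum norm at most $\tau$. A relative Euclidean error of $1/(16L\sqrt s)$ therefore gives a residual of maximum norm at most $\tau/(8L)$. We check this bound and we repeat the solver until it holds. Since $\|(I-DW)^{-1}\|\le L$, the accepted vector is within $\tau/8$ of the Newton step.\done
\end{proof}

\begin{example}A recurrent network without forgetting.

Let $h_0=0$ and $h_t=(Uh_{t-1}+x_t)_+$ for $1\le t\le T$, where $x_t\in[-1,1]^n$ and $\|U\|\le1$. The matrix $U$ may have entries of both signs, and the influence of $x_1$ on $h_T$ need not decay. Replacing each ReLU by a nonlinear polynomial gives multiplicative depth at least $T$. The unrolled network is a normalized system with $s=nT$ and $L=R=T$. For $\eps\le1/2$, Theorem \ref{thm:poly} approximates the whole trajectory within $\eps$, uniformly in the inputs, with $(nT/\eps)^{O(1)}$ products and multiplicative depth $O(\log(2T)\log(T/\eps))$.
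\end{example}

\begin{example}Optimal stopping.

Let $P$ be the transition matrix of a Markov chain with $s$ states and $\nu$ nonzero entries. Given a payoff $p\in[-1,1]^s$ and a discount factor $0<\beta<1$, the optimal stopping value solves
\[
h_v=\max\big(p_v,\beta(Ph)_v\big).
\]
This is a normalized system with $W=\beta P$, $R=1$ and $L=1/(1-\beta)$. The classical bounds are $O(L\log(1/\eps))$ sweeps for value iteration and $s$ linear systems for the pivoting method of \cite{chandrasekaran}. A nearly linear time algorithm was known for the obstacle problems of symmetric Laplacians, which cover reversible chains \cite{cpw}. For an arbitrary chain and $\eps\le1/2$, Theorem \ref{thm:newton} needs $O(\lambda\log(\lambda/\eps))$ linear systems, whatever the number of states, and Proposition \ref{prop:linear} computes $h$ within $\eps$ in an expected number
\[
O\Big(\nu\log^C\frac{s}{(1-\beta)\eps}\Big)
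\]
of operations. The same bounds hold for the stopping game $h_v=\min(q_v,\max(p_v,\beta(Ph)_v))$ with $q\in[-1,1]^s$.
\end{example}

\end{document}
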